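# Merging Single-Objective Solvers for Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $n$ expensive objectives can be maximized with few evaluations. How much of their Pareto frontier can then be found with few evaluations? We answer this question for independent stationary Gaussian processes of variance at most one on $N$ designs, in terms of the natural ceiling $a=\sqrt{2\log N}$.

Our algorithm, MERGE, combines arbitrary black-box solvers for the individual objectives at the sum of their costs. If each solver reaches $(1-o(1))a$, then MERGE reaches every point of the simplex spanned by the individual optima. This is best possible. There are problems on $\{0,1\}^d$ where each objective takes $\mathrm{poly}(d)$ evaluations and the frontier is a sphere, yet going beyond the simplex takes $2^{\Omega(d)}$ evaluations. For two objectives, the fraction of the hypervolume that can be guaranteed is therefore exactly $2/\pi$.

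For solvers that reach only $c_ia$, we determine exactly which trade-offs can be guaranteed. A positive fraction of the hypervolume can be guaranteed if and only if $\sum_i(1-c_i^2)<1$.

## 1. Introduction

Engineers who must balance several objectives can often handle each one alone. A hardware designer may have one search strategy that finds a small circuit after a few synthesis runs, and another that finds a fast one. This paper asks what such strategies are worth for the joint problem.

We use the model of *Pareto Active Learning* (PAL) by Zuluaga et al. (2013). The design space is finite, each objective is an independent Gaussian process (GP) with its own kernel, and quality is measured by hypervolume. Two features of their analysis prompt our question.

First, their cost bound uses the information gain, which is subadditive over the objectives. This suggests that the costs of the objectives simply add up. Second, their hypervolume estimate (Lemma 12) is built from the simplex with vertices $a\mathbf e_1,\dots,a\mathbf e_n$, where $a\approx\sqrt{2\log N}$ is the prior ceiling of a unit-variance objective. There, the simplex is only a device of the proof.

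We show that costs do not add up, and that this simplex is exactly the region that single-objective solvers can guarantee.

### 1.1. Related Work

**Pareto learning with GPs.** PAL and its successors (Zuluaga et al., 2016; Nika et al., 2020; Korkmaz et al., 2024) bound the sampling cost through the information gain. We assume only that each objective can be optimized somehow, and allow the information gain to be arbitrarily large.

**Scalarization.** Knowles (2006), Paria et al. (2019) and Golovin & Zhang (2020) optimize scalar combinations of the objectives. Our lower bound shows that even the sum of two easy objectives can be exponentially hard.

**One objective versus several.** In worst-case combinatorial optimization, easy problems often have NP-hard multi-objective versions (see Papadimitriou & Yannakakis, 2000). Stein & Wein (1997) obtain bicriteria schedules by truncating one optimal schedule and appending another, which resembles our phases. Guan & Xu (2026) compare single- and multi-objective regret for finite-armed bandits. We know of no earlier black-box merging theorem for GPs, or of a matching separation.

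**Random landscapes.** Addario-Berry & Maillard (2018) determined the best value that can be found efficiently in one branching random walk with depth-dependent variances. Our hard objectives are such walks, and our single-tree arguments adapt theirs. The new part is the interaction between different trees. Sums of energies with incompatible hierarchies were studied at equilibrium by Bolthausen & Kistler (2006).

**Borrowed tools.** MERGE uses Föllmer's drift (see Lehec, 2013), martingale reweighting as in stochastic localization (Eldan, 2013), and the freezing of saturated coordinates from Lovett & Meka (2015). That $R$ nats of selection buy at most $\sqrt{2R}$ standard deviations is a familiar principle (Russo & Zou, 2016). Lemma 10 is a perturbation argument in the style of Chatterjee (2014).

### 1.2. Main Contributions

- The MERGE algorithm, with a guarantee that does not depend on the kernels, the noise, or the running time of the solvers (Theorem 1).
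- A matching exponential lower bound (Theorem 2), which yields the exact guaranteed trade-offs and a sharp threshold for the hypervolume (Corollary 3).
- A constant-fraction guarantee for solvers that are nearly optimal relative to the true maxima, whenever these are of order $a$ (Theorem 4).

## 2. Background and Problem Statement

The design space $E$ has $N$ elements, and $a=\sqrt{2\log N}$. The objectives $\mathbf f=(f_1,\dots,f_n)$ are independent centered GPs with known kernels satisfying $k_i(x,x)\le1$. Each kernel is *stationary*, meaning invariant under some transitive group of permutations of $E$. The group may depend on $i$. Evaluating $x$ returns $\mathbf f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma\ge0$ is known.

We fix $n\ge2$ and consider sequences of problems with $N\to\infty$. We write "whp" for "with probability tending to one". The notation $Y=O_P(r)$ means that $Y/r$ is tight, and $Y=o_P(r)$ that $Y/r\to0$ in probability.

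**Prediction quality.** The hypervolume $V(S)$ of $S\subseteq E$ is the volume of $\bigcup_{x\in S}\{\mathbf y:0\preceq\mathbf y\preceq\mathbf f(x)\}$. Thus the reference point is the prior mean. We compare a prediction $\hat P$ with the Pareto set $P$. As in the experiments of Zuluaga et al. (2013), every design in $\hat P$ must be evaluated.

Since $\Pr(\|\mathbf f(x)\|_2>\sqrt n+t)\le e^{-t^2/2}$, a union bound gives whp

$$\max_x\|\mathbf f(x)\|_2\le(1+o(1))a,\qquad V(P)\le(1+o(1))\,\omega_na^n,\tag{1}$$

where $\omega_n=\pi^{n/2}/(2^n\Gamma(n/2+1))$.

**Solvers.** A solver for $f_i$ is a randomized algorithm that makes $T_i$ evaluations and uses only their $i$th coordinates. It returns a list $\Lambda$ of exactly $Ne^{-R}$ designs. For a uniformly random $X\in\Lambda$ and $t\ge0$,

$$\Pr(f_i(X)\ge t)\le|\Lambda|^{-1}\sum_x\Pr(f_i(x)\ge t)\le\tfrac12e^{R-t^2/2}\qquad(t>0).\tag{2}$$

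We call it an *$(R,c)$-solver* if $f_i(X)\ge(c-o(1))\sqrt{2R}$ with probability at least $1/2$. By (2), $c\le1$. The main case is a single output design, where $\sqrt{2R}=a$. We then speak of a *$c$-solver*.

**Innovations.** Consider one objective. Let $\mu_t,k_t$ be its posterior mean and covariance after observing $y_1,\dots,y_t$ at $x_1,\dots,x_t$. With $s_t^2=k_{t-1}(x_t,x_t)+\sigma^2$, put

$$u_t(x)=k_{t-1}(x,x_t)/s_t,\qquad g_t=(y_t-\mu_{t-1}(x_t))/s_t.$$

If $s_t=0$, set $u_t=0$ and draw $g_t\sim\mathcal N(0,1)$ independently. Then

$$\mu_t=\mu_{t-1}+u_tg_t,\qquad k_t=k_{t-1}-u_t\otimes u_t.\tag{3}$$

The *innovation* $g_t$ is standard Gaussian and independent of the past. The function $u_t$ depends only on the designs $x_1,\dots,x_t$, and $\sum_tu_t(x)^2\le1$.

## 3. MERGE Algorithm

MERGE maintains a probability vector $\pi$ on $E$, initially uniform. It runs one phase per objective and then draws its output from $\pi$. In phase $i$, no weight may grow by more than a factor $e^{J_i}$. The solver receives modified observations that steer it toward the designs favored so far. We describe one phase and drop the index $i$.

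**Modeling.** We first symmetrize the solver by relabeling $E$ with a uniformly random element of the kernel's group. We add a dummy first step with $u_1=0$, whose innovation serves as the random seed, and let $T$ count all steps. The solver is now a function of its innovations.

Represent these as the unit increments of a Brownian path $w$ on $[0,T]$, with law $\mathsf P$. Set $u_s=u_t$ for $s\in(t-1,t]$. The posterior mean seen by the solver is $\mu_s(x)=\int_0^su(x)\,dw$, and $\|u(x)\|\le1$. Norms and inner products of processes are taken in $L^2[0,T]$.

Let the level $\ell$ satisfy $\Pr(f(X)\ge\ell+1)\ge1/2$. Given $w$ and $X$, the residual $f(X)-\mu_T(X)$ is centered Gaussian with variance at most one. Hence $\Pr(\mu_T(X)\ge\ell)\ge1/3$. By symmetry, the events

$$S_z=\{z\in\Lambda,\ \mu_T(z)\ge\ell\}$$

have a common probability, which lies in $[e^{-R}/3,e^{-R}]$. For $R\ge2$, let $h_s(z)$ be the continuous $\mathsf P$-martingale with terminal value

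$$h_T(z)=\frac1R+\Big(1-\frac1R\Big)\frac{\mathbf 1_{S_z}}{\mathsf P(S_z)}.$$

It satisfies

$$h_0(z)=1,\qquad \frac1R\le h_s(z)\le3e^R,\qquad\sum_zh_s(z)\le3N,\qquad h_T(z)\ge\frac{e^R}2\ \text{ on }S_z.\tag{4}$$

By martingale representation, $dh_s(z)=h_s(z)\alpha_s(z)\,dw_s$ for some process $\alpha(z)$.

**Reweighting.** Let $J>0$. Initially all designs are *active* and $D_0=1$. If the active set has been $A$ since time $s_0$, define

$$D_s=D_{s_0}\frac{\sum_{z\in A}\pi(z)h_s(z)}{\sum_{z\in A}\pi(z)h_{s_0}(z)},\qquad \pi_s(z)=\frac{\pi(z)h_s(z)}{D_s}\quad(z\in A).\tag{5}$$

A design *freezes* at the first time $\tau_z$ at which $\pi_s(z)=e^J\pi(z)$. It then leaves $A$ and keeps its weight. If it never freezes, we set $\tau_z=T$.

The total weight stays equal to one, so $A$ is never empty. There are fewer than $N$ freezing times, so $D$ is a bounded positive martingale. It satisfies $dD_s=D_s\beta_s\,dw_s$, where $\beta_s$ is the $\pi_s$-weighted average of $\alpha_s(z)$ over the active designs.

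**Sampling.** Under $D_T\mathsf P$, Girsanov's theorem makes $\xi_s=w_s-\int_0^s\beta$ a Brownian motion for the filtration of $w$.

At step $t$ we evaluate the design that the solver requests given $w|_{[0,t-1]}$. We compute the real innovation $g_t$ from the real observations of this phase. We then draw $w|_{[t-1,t]}$ from its conditional law under $D_T\mathsf P$, given the past and given $\xi_t-\xi_{t-1}=g_t$.

Both $g_t$ and $\xi_t-\xi_{t-1}$ are standard Gaussian and independent of the past. Hence the resulting path has law $D_T\mathsf P$. The real and simulated runs use the same designs, so by (3) the real posterior mean is

$$\hat\mu(x)=\int_0^Tu(x)\,d\xi.\tag{6}$$

> **Algorithm 1: MERGE**
>
> **Input:** kernels, solvers, levels $\ell_i$, budgets $J_i\ge0$.
>
> 1. Set $\pi$ to the uniform distribution on $E$.
> 2. For each $i=1,\dots,n$ with $J_i>0$:
>    - Generate $w$ by the sampling rule, using $T_i$ evaluations.
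>    - Replace $\pi$ by the vector $\pi_T$ from (5).
> 3. Draw $Z\sim\pi$, evaluate it, and return it.

## 4. Theoretical Analysis

Let $\Delta=\{\theta\in[0,1]^n:\sum_i\theta_i=1\}$. Our results are governed by the function

$$\psi(\theta,c)=\max\Big\{0,\ \theta c-\sqrt{\theta(1-\theta)(1-c^2)}\Big\}.$$

It vanishes for $\theta\le1-c^2$ and then increases strictly to $\psi(1,c)=c$. Also $\psi(\theta,1)=\theta$.

**Theorem 1.** *Suppose that each $f_i$ has an $(R_i,c_i)$-solver with $T_i$ evaluations, where $R_i\to\infty$. For every $\theta\in\Delta$, MERGE with a suitable order and budgets uses at most $1+\sum_iT_i$ evaluations, and whp*

$$f_i(Z)\ge\big(\psi(\theta_i,c_i)-o(1)\big)\sqrt{2R_i}\qquad\text{for all }i.$$

For the converse, fix $c_i\in(0,1]$ and breakpoints $p_i\in(0,1)$ with $p_i\ge1-c_i^2$. Let $\Psi_i$ be the piecewise linear function through $(0,0)$, $(p_i,\psi(p_i,c_i))$ and $(1,c_i)$.

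**Theorem 2.** *For infinitely many $d$ there are translation-invariant kernels on $E=\mathbb Z_2^d$ with the following properties.*

1. *For every fixed $\sigma$, each $f_i$ has a $c_i$-solver with $O(d^6)$ evaluations.*
2. *For every fixed $\mathbf y\succeq0$ with $\|\mathbf y\|_2<1$, whp some design has $\mathbf f(x)\succeq a\mathbf y-o(a)$. In particular, $V(P)=(1+o(1))\omega_na^n$ whp.*
3. *For any algorithm making $T$ evaluations, even without noise, the following holds whp. For every evaluated $x$ there is a $\theta\in\Delta$ with*
$$f_i(x)\le a\,\Psi_i(\theta_i)+O\big(\sqrt{\log(Td)}\big)\qquad\text{for all }i.$$

For example, take $n=2$ and $c_1=c_2=1$. Each objective can be maximized up to a factor $1-o(1)$ with polynomially many evaluations. Approximating the maximum of $f_1+f_2$ within any fixed factor above $1/\sqrt2$ takes $2^{\Omega(d)}$ evaluations.

Sections 4.1 and 4.2 outline the proofs, and Sections 4.3 and 4.4 give consequences and an extension. Complete proofs are in Appendix A.

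### 4.1. Sharing the Entropy of the Design Space

The drift $\alpha(z)$ that forces a solver to succeed at $z$ has squared norm about $2R$. Before freezing, it splits into the part $\beta$ that we inject and a remainder $\rho$ that is present in the real observations. These parts are nearly orthogonal, and freezing fixes $\|\rho\|^2\approx2J$.

With $J\approx\theta R$, the angle between $\rho$ and $\alpha(Z)$ therefore has cosine about $\sqrt\theta$. The solver's guarantee says that $u(Z)$ has a component of at least $c$ along $\alpha(Z)$. The real value is about $\langle u(Z),\rho\rangle$, and Euclidean geometry gives $\psi$.

### 4.2. Objectives with Incompatible Hierarchies

The hard objectives are branching random walks on $n$ different trees with the same leaves. One design can be good at every level of every tree. An efficient algorithm, however, gains only at levels that it has explored. Once the explored depths of a design add up to the depth of one tree, few candidates remain, and the unexplored levels contribute almost nothing.

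### 4.3. Explicit Bounds for the Hypervolume

Call a performance *guaranteed* if it is attainable whp with $N^{o(1)}$ evaluations whenever each $f_i$ has a $c_i$-solver with $N^{o(1)}$ evaluations.

**Corollary 3.** *Fix $c_1,\dots,c_n\in(0,1]$.*

*(a) For $\mathbf y\succeq0$, a design with $\mathbf f(x)\succeq a\mathbf y-o(a)$ is guaranteed if and only if some $\theta\in\Delta$ has $y_i\le\psi(\theta_i,c_i)$ for all $i$.*

*(b) If all $c_i=1$, the supremum of the guaranteed ratios $V(\hat P)/V(P)$ is $1/(n!\,\omega_n)$. This is $2/\pi$ for $n=2$ and $1/\pi$ for $n=3$. Any smaller ratio is attained with $O(\sum_iT_i)$ evaluations.*

*(c) A positive ratio is guaranteed if and only if $\sum_i(1-c_i^2)<1$.*

Thus two $0.71$-solvers always yield a constant fraction of the hypervolume, while two $0.70$-solvers may yield a vanishing one.

### 4.4. Accuracy Relative to the True Maxima

The expected maximum $W_i=\mathbb E\max_xf_i(x)$ may lie well below $a$. Theorem 1 can then be vacuous even for an exact solver. The next result covers this case.

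**Theorem 4.** *For every $n$ and $\gamma\in(0,1]$ there is an $\epsilon>0$ with the following property. Suppose that for each $i$, $W_i\ge\gamma a$ and some solver with $T_i\le N^\epsilon$ evaluations returns a design with $f_i\ge(1-\epsilon)W_i$ with probability at least $2/3$. Then $1+\sum_iT_i$ evaluations suffice to find whp a design with $f_i(Z)\ge\epsilon a$ for all $i$.*

By (1), this design alone captures a constant fraction of $V(P)$. Theorem 2 shows that an accuracy assumption is necessary, even when the maxima are $(1-o(1))a$.

## 5. Implementation Details

All our bounds count evaluations. Computing $h$ requires simulating the solver under the prior, and $\pi$ has $N$ entries. These steps use no evaluations, but we do not claim that they are computationally efficient. The lower bound allows unlimited computation. The results are asymptotic, and we report no experiments.

## 6. Conclusions

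Finding a Pareto frontier can be exponentially more expensive than optimizing each of its independent objectives. Single-objective solvers still guarantee a definite region, which we determined exactly on the scale $a$. One question remains open: for arbitrary stationary kernels, do near-exact solvers always yield the simplex spanned by the true maxima $W_i$? Theorem 4 gives only a small constant fraction of it, and only when the $W_i$ are of order $a$.

## A. Proofs

### A.1. Analysis of MERGE

Fix a phase and condition on the earlier ones. Then $\pi(z)\le e^I/N$, where $I$ is the sum of the earlier budgets. Throughout this subsection we assume

$$R-I-J\to\infty.\tag{7}$$

All estimates are uniform in $\pi$, so they also hold unconditionally.

The process $L_s(z)=D_s\pi_s(z)/\pi(z)$ equals $h_s(z)$ up to time $\tau_z$, and $e^JD_s$ afterwards. It is therefore a bounded positive $\mathsf P$-martingale with

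$$dL_s(z)=L_s(z)\big(\beta_s+\rho_s(z)\big)\,dw_s,\qquad\rho_s(z)=(\alpha_s(z)-\beta_s)\mathbf 1_{s\le\tau_z}.$$

In particular, $\pi_T$ has mean $\pi$ under $D_T\mathsf P$. The later phases likewise preserve the weights in expectation. Hence the output $Z$ and the path $w$ have the joint law

$$\mathsf Q(z,dw)=\pi_T(z)D_T\,\mathsf P(dw)=\pi(z)L_T(z)\,\mathsf P(dw).$$

We also use the law $\bar{\mathsf P}(z,dw)=\pi(z)h_T(z)\,\mathsf P(dw)$. Write $\tau,u,\alpha,\rho$ for the corresponding quantities at $z=Z$. Girsanov's theorem and optional stopping give three facts.

- **(F1)** Under $\mathsf Q$, given $Z$, the process $B=\xi-\int\rho$ is a Brownian motion.
- **(F2)** Under $\bar{\mathsf P}$, given $Z$, the process $B'=w-\int\alpha$ is a Brownian motion.
- **(F3)** $\mathsf Q$ and $\bar{\mathsf P}$ agree on events determined by $Z$ and the path up to time $\tau$.

The definition of $h_T$ also gives $\bar{\mathsf P}(S_Z)\ge1-1/R$.

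**Lemma 5.** *Under $\mathsf Q$, we have $-O_P(1)\le\log D_\tau\le I+O_P(1)$, and $Z$ freezes whp.*

*Proof.* The process $1/D$ is a positive martingale under $D_T\mathsf P$. The maximal inequality gives the lower bound.

Let $A=\{z:\tau_z\ge\tau\}$. By (4) and (5),

$$D_\tau\pi_\tau(A)=\sum_{z\in A}\pi(z)h_\tau(z)\le3e^I.$$

The weights outside $A$ do not change after $\tau$, so $\pi_\tau(A)=\pi_T(A)$. Given $w$, the design $Z$ has law $\pi_T$. Thus $\pi_T\{z:\tau_z\ge\tau_Z\}\le\delta$ has probability at most $\delta$, and

$$\mathsf Q(D_\tau>3e^I/\delta)\le\delta.$$

If $Z$ does not freeze, then $\tau=T$ and $h_T(Z)<e^JD_T$. By (4), either $S_Z$ fails or $D_\tau>e^{R-J}/2$. By (F3) and the last display, the total probability is at most $1/R+6e^{I+J-R}\to0$. ∎

**Lemma 6.** *Under $\mathsf Q$,*

$$\|\rho\|^2=2J+O_P(\sqrt R),\qquad\langle\beta,\rho\rangle=O_P(\sqrt R),\qquad\int_0^\tau\beta^2\le2I+O_P(\sqrt R).$$

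*Moreover, $f(Z)=\langle u,\rho\rangle+O_P(1)$. Under $\bar{\mathsf P}$, we have $\|\alpha\|^2=2R+O_P(\sqrt R)$.*

*Proof.* Itô's formula gives

$$\log\frac{h_{s\wedge\tau}(Z)}{D_{s\wedge\tau}}=\int_0^s\rho\,dB+\frac12\int_0^s\rho^2,\qquad\log h_s(Z)=\int_0^s\alpha\,dB'+\frac12\int_0^s\alpha^2.$$

The left sides are at most $J$ and $R+\log3$, respectively. Localizing and taking expectations yields

$$\mathbb E_{\mathsf Q}\|\rho\|^2\le2J,\qquad\mathbb E_{\bar{\mathsf P}}\|\alpha\|^2\le2R+2\log3.$$

So both stochastic integrals are $O_P(\sqrt R)$. At $s=T$, the first left side equals $J$ whp under $\mathsf Q$, by Lemma 5. The second equals $R+O(1)$ whp under $\bar{\mathsf P}$, by (4). This proves the claims on $\|\rho\|$ and $\|\alpha\|$.

On $[0,\tau]$ we have $\beta=\alpha-\rho$, so (F3) gives $\mathbb E_{\mathsf Q}\int_0^\tau\beta^2=O(R)$. By (F1), $\int_0^\tau\beta\,dB=O_P(\sqrt R)$.

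The same bound holds for $\int_0^\tau\beta\,d\xi$, although $\tau$ is not a stopping time for the filtration of $w$ alone. Indeed, stop the martingale $\int\beta\,d\xi$ when its quadratic variation reaches $KR$. By Doob's inequality, the supremum of its absolute value has second moment at most $4KR$. The stopping occurs before $\tau$ with probability $O(1/K)$, which proves the bound.

The difference of these two integrals is $\langle\beta,\rho\rangle$. The bound on $\int_0^\tau\beta^2$ follows from Lemma 5 and the identity

$$\log D_\tau=\int_0^\tau\beta\,d\xi+\frac12\int_0^\tau\beta^2.$$

Finally, (6) gives $\hat\mu(Z)=\langle u,\rho\rangle+\int u\,dB$, and the last term has second moment at most one. The choice of $Z$ uses $f$ only through the observations of this phase. Hence $f(Z)-\hat\mu(Z)$ is conditionally centered Gaussian with variance at most one. ∎

**Proof of Theorem 1.** Order the objectives so that $R_1\le\dots\le R_n$. If $\psi(\theta_i,c_i)=0$, set $J_i=0$. Then $Z$ is independent of $f_i$, so $f_i(Z)=O_P(1)$, as required.

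Otherwise set $J_i=\theta_i(R_i-\sqrt{R_i})$ and choose an admissible level $\ell_i=(c_i-o(1))\sqrt{2R_i}$. In phase $i$ we have $I+J_i\le R_i-\sqrt{R_i}$, so (7) holds.

Drop the index $i$. By Lemma 6 it suffices to bound $\langle u,\rho\rangle$ from below. By (F3) we may do so under $\bar{\mathsf P}$, where the estimates on $\|\rho\|$ and $\langle\beta,\rho\rangle$ remain valid.

Put $\bar\alpha=\alpha/\sqrt{2R}$ and $\bar\rho=\rho/\sqrt{2R}$. We have $\langle\alpha,\rho\rangle=\|\rho\|^2+\langle\beta,\rho\rangle$. On $S_Z$ we also have $\langle u,\alpha\rangle=\mu_T(Z)-\int u\,dB'\ge\ell-O_P(1)$. Thus, up to errors $o_P(1)$,

$$\|\bar\alpha\|^2=1,\qquad\|\bar\rho\|^2=\langle\bar\alpha,\bar\rho\rangle=\theta,\qquad\langle u,\bar\alpha\rangle\ge c,\qquad\|u\|\le1.$$

Up to the same errors, $\bar\rho-\theta\bar\alpha$ is orthogonal to $\bar\alpha$ and has squared norm $\theta(1-\theta)$, while $\|u-c\bar\alpha\|^2\le1-c^2$. By Cauchy–Schwarz,

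$$\begin{aligned}\langle u,\bar\rho\rangle&=\theta\langle u,\bar\alpha\rangle+\langle u-c\bar\alpha,\ \bar\rho-\theta\bar\alpha\rangle+o_P(1)\\&\ge\theta c-\sqrt{\theta(1-\theta)(1-c^2)}-o_P(1).\qquad∎\end{aligned}$$

### A.2. The Hard Problems

Let $m\to\infty$, and let $q$ be the least power of two with $q\ge\max\{2m^3,n\}$. Let $E$ consist of the polynomials in $\mathbb F_q[U]$ of degree less than $m$. As a group, $E=\mathbb Z_2^d$ with $d=m\log_2q$, and $a=\sqrt{2m\log q}$.

Fix distinct $\zeta_1,\dots,\zeta_n\in\mathbb F_q$. The residues modulo $(U-\zeta_i)^j$, for $0\le j\le m$, form a complete $q$-ary tree with leaf set $E$. We call it tree $i$. The Chinese remainder theorem gives the following property.

**(CRT)** *The designs that share with $x$ its ancestor at depth $j_i$ in tree $i$, for every $i$, number $q^{\max\{0,\,m-\sum_ij_i\}}$.*

The two slopes of $\Psi_i$ are

$$v_i^-=c_i-\sqrt{\frac{(1-p_i)(1-c_i^2)}{p_i}}\ \ge0,\qquad v_i^+=c_i+\sqrt{\frac{p_i(1-c_i^2)}{1-p_i}}.$$

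With weights $p_i$ and $1-p_i$, they have mean $c_i$ and mean square $1$. Put $m_i=\lceil p_im\rceil$. Let $v_{ij}=v_i^-$ for $j\le m_i$, and $v_{ij}=v_i^+$ otherwise. Then

$$\sum_{l\le j}v_{il}\le m\Psi_i(j/m),\qquad\sum_{l\le j}v_{il}^2\le j,\tag{8}$$

and for $j=m$ both are equalities up to $O(1)$.

Attach an independent standard Gaussian to every node of every tree. Let $G_{ij}(x)$ be the one at the depth-$j$ ancestor of $x$ in tree $i$, and define

$$f_i(x)=m^{-1/2}\sum_{j=1}^mv_{ij}G_{ij}(x).$$

These processes are independent and translation-invariant, with variance at most one. Theorem 2 follows from Lemmas 7 to 9.

**Lemma 7.** *Part 1 of Theorem 2 holds.*

*Proof.* Descend tree $i$. At level $j$, choose $q/2$ children of the current node below which nothing has been evaluated. For each, evaluate $m^2$ designs lying below distinct children of it. At the last level, evaluate the leaf $m^2$ times instead. Move to the child with the largest average.

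At most $m^3\le q/2$ earlier evaluations lie below the current node, so enough untouched children exist. The total cost is $m^3q/2=O(d^6)$.

Each average is the sum of three terms: a common term, the child's own term $m^{-1/2}v_{ij}G_{ij}$, and a centered Gaussian error of variance at most $(1+\sigma^2)/m^2$. The last two terms are independent across children and independent of all earlier levels of the descent. So the selected terms $m^{-1/2}v_{ij}G_{ij}$ are independent across levels.

Let $M=(1-o(1))\sqrt{2\log q}$ be the expected maximum of $q/2$ standard Gaussians. The mean of the selected term is at least the expected largest own term minus the expected largest error, hence at least

$$\big(m^{-1/2}v_{ij}-\sqrt{1+\sigma^2}/m\big)M.$$

Its second moment is $O(m^{-1}\log q)$. The value of the output thus has mean at least $(c_i-o(1))a$ and variance $O(\log q)=o(a^2)$. Apply Chebyshev's inequality. ∎

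**Lemma 8.** *Part 2 of Theorem 2 holds.*

*Proof.* Choose $\epsilon>0$ with $\|\mathbf y\|_2^2+n\epsilon<1$. Call $x$ *good* if $G_{ij}(x)\ge y_iv_{ij}\sqrt{2\log q}$ for all $i,j$. By (8), a good design has $f_i(x)\ge(y_i-o(1))a$.

For large $q$, the $(i,j)$ condition has probability at least $q^{-y_i^2v_{ij}^2-\epsilon}$. Suppose that $x$ and $x'$ share exactly $j_i$ levels of tree $i$. By (8),

$$\frac{\Pr(x\text{ and }x'\text{ are good})}{\Pr(x\text{ is good})^2}\le\prod_iq^{(y_i^2+\epsilon)j_i}.$$

For $x'\ne x$, (CRT) forces $\sum_ij_i<m$, and such $x'$ form a fraction at most $q^{-\sum_ij_i}$ of $E$. The number $Y$ of good designs therefore satisfies

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\prod_i\sum_{j\ge0}q^{-(1-y_i^2-\epsilon)j}+q^{-(1-\|\mathbf y\|_2^2-n\epsilon)m}\longrightarrow1.$$

Hence $Y>0$ whp. Applying this to finite nets of vectors $\mathbf y$ and using (1) gives the formula for $V(P)$. ∎

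**Lemma 9.** *Part 3 of Theorem 2 holds.*

*Proof.* With each evaluation of $x$, reveal all the variables $G_{ij}(x)$. Given the history, the unrevealed variables remain independent standard Gaussians. Put $H=C\sqrt{\log(Tm)}$, with $C$ large in terms of $n$.

*Initial segments.* Consider the $q^k$ paths of length $k$ below a given node, in a range of levels with constant weight $v$. Each path sum has variance $v^2k/m\le1$. Their maximum exceeds $avk/m+H$ with probability at most $e^{-H^2/2}$.

Apply this to the root of tree $i$ for all $k\le m_i$. Apply it also to each of the at most $T$ visited nodes of depth $m_i$, at the time of the first visit, when the subtree is still unrevealed. By (8) and a union bound, whp every evaluated $x$ satisfies

$$m^{-1/2}\sum_{l\le j}v_{il}G_{il}(x)\le a\Psi_i(j/m)+2H\qquad\text{for all }i,j.\tag{9}$$

*Final segments.* Let $j_i^t(x)$ be the largest depth at which $x$ shares an ancestor in tree $i$ with one of $x_1,\dots,x_t$, and let $j_i^0=0$. Define

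$$C_t=\Big\{x:\sum_ij_i^t(x)\ge m\Big\}.$$

By (CRT), a member of $C_t$ is determined by $n$ depths and $n$ of the designs $x_1,\dots,x_t$. Thus $|C_t|\le(T(m+1))^n$.

The set $C_t$ is known once $x_t$ has been chosen, before the result is revealed. At that moment, the sum

$$m^{-1/2}\sum_{l>j_i^{t-1}(x)}v_{il}G_{il}(x)\tag{10}$$

is centered Gaussian with variance at most one. So whp it is at most $H$ for all $t$, all $i$ and all $x\in C_t$.

Every evaluated $x$ belongs to some $C_t$. Take the first such $t$ and put $\theta_i=j_i^{t-1}(x)/m$, so that $\sum_i\theta_i<1$. Adding (9) and (10) gives $f_i(x)\le a\Psi_i(\theta_i)+3H$. Since $\Psi_i$ is nondecreasing, we may increase $\theta$ to a point of $\Delta$. ∎

**Proof of Corollary 3.** For $T=N^{o(1)}$, the error term in part 3 of Theorem 2 is $o(a)$.

(a) Sufficiency is Theorem 1. For necessity, we choose breakpoints such that $\mathbf y$ lies outside the closed set $\{\mathbf y':y_i'\le\Psi_i(\theta_i)\text{ for all }i,\text{ for some }\theta\in\Delta\}$. If some $y_i>c_i$, any breakpoints work.

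Otherwise let $\theta_i^*$ be the least $\theta$ with $\psi(\theta,c_i)\ge y_i$. The failure of the condition means $\sum_i\theta_i^*>1$. Take $p_i=\theta_i^*$ when $0<\theta_i^*<1$, and any admissible $p_i$ otherwise. In every case, $\theta_i^*$ is also the least $\theta$ with $\Psi_i(\theta)\ge y_i$. So $\mathbf y$ lies outside the set.

(b) Run MERGE separately for each $\theta\in\Delta$ whose coordinates are multiples of $1/K$, where $K$ is a large constant. Rounding coordinates up shows that the outputs dominate whp all $\mathbf y\succeq0$ with $\sum_iy_i\le(1-n/K-o(1))a$. Hence

$$V(\hat P)\ge(1-n/K-o(1))^n\,a^n/n!,$$

and (1) gives the ratio.

On the hard problems, $\Psi_i(\theta)=\theta$. So $V(\hat P)\le(1+o(1))a^n/n!$, while $V(P)=(1+o(1))\omega_na^n$.

(c) If $\sum_i(1-c_i^2)<1$, choose $\theta\in\Delta$ with $\theta_i>1-c_i^2$ for all $i$, and apply Theorem 1 and (1).

Otherwise take $p_i=1-c_i^2$ whenever $c_i<1$. Every $\theta\in\Delta$ has $\theta_i\le p_i$ for one such $i$, and then $\Psi_i(\theta_i)=0$. Every evaluated design thus has a coordinate that is at most $o(a)$. By (1), $V(\hat P)=o(a^n)$. ∎

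### A.3. Nearly Exact Solvers

Consider one objective $f$, with $W=\mathbb E\max f\in[0,a]$. Balls are taken in the pseudometric $(\mathbb E(f(x)-f(x'))^2)^{1/2}$. We use two standard facts (Boucheron et al., 2013).

- *Concentration.* The maximum of a Gaussian process with variances at most one exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same bound holds for falling short by $t$.
- *Sudakov's inequality.* Over $M$ points at pairwise distances at least $r$, the expected maximum is at least $c_0r\sqrt{\log M}$, for a universal $c_0>0$.

**Lemma 10.** *For $r,\lambda\in(0,1)$ there is an $\eta=\eta(r,\lambda)\in(0,\min\{r,\lambda\}]$ with the following property. For large $N$, with probability at least $1-2N^{-\eta^2}$, the set*

$$\operatorname{Top}(f)=\{x:f(x)\ge W-6\eta a\}$$

*can be covered by $N^\lambda$ balls of radius $r$.*

*Proof.* Let $\kappa=\min\{c_0r\sqrt{\lambda/2},r,\lambda\}$, $s=\kappa/2$ and $\eta=\kappa^2/32$. Let $f'$ be an independent copy of $f$.

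If no such cover exists, then $\operatorname{Top}(f)$ contains more than $N^\lambda$ points at pairwise distances above $r$. By the two facts, $\max_{\operatorname{Top}(f)}f'\ge\kappa a-2$ with conditional probability at least $1/2$. In that case,

$$\max\big(\sqrt{1-s^2}\,f+sf'\big)\ge W-s^2a-6\eta a+s\kappa a-1=W+2\eta a-1.$$

The process on the left has the law of $f$. For large $N$, this event has probability at most $e^{-\eta^2a^2/2}=N^{-\eta^2}$. ∎

**Lemma 11.** *For every $\lambda\in(0,\gamma^2/20]$ there is an $\eta_*=\eta_*(\lambda)\in(0,\lambda]$ with the following property. Suppose that $f$ satisfies the assumptions of Theorem 4 with $\epsilon\le\eta_*^2/2$. Then the solver's output can be enlarged to a list such that a phase with*

$$J=4\lambda\log N,\qquad I\le\tfrac14\eta_*^2\log N,\qquad I+J\le\tfrac15\gamma^2\log N$$

*gives $f(Z)\ge\eta_*a$ whp.*

*Proof. Choice of the list.* By stationarity, all balls of radius $r$ have the same size $Ne^{-R(r)}$, where $0\le R(r)\le\log N$. Define

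$$r_0=\tfrac12,\qquad r_{j+1}=\tfrac12\eta(r_j,\lambda),\qquad\eta_*=\eta(r_{\lceil1/\lambda\rceil},\lambda).$$

Some $j\le\lceil1/\lambda\rceil$ satisfies $R(r_{j+1})-R(r_j)\le\lambda\log N$. Put $r=r_j$ and $\eta=\eta(r,\lambda)\ge\eta_*$. Let $\Lambda$ be the ball of radius $\eta/2$ around the output. By Lemma 10,

$$\Pr\big(|\operatorname{Top}(f)|>N^{2\lambda}|\Lambda|\big)\le2N^{-\eta^2}.\tag{11}$$

By a union bound over pairs, whp any two designs at distance at most $\eta/2$ differ in value by at most $\eta a$. So $\ell=W-2\eta a-1$ is an admissible level. By (2), $\sqrt{2R}\ge W-2\eta a\ge\gamma a/2$. Thus $R\ge\frac14\gamma^2\log N$, and (7) holds.

*Information about the output comes with value.* Consider an ordinary run of the solver, with $X$ uniform in $\Lambda$. For an integer $t$, let $\mathcal B_t$ be the event

$$\max_{s\le t}h_s(X)\ge N^{3\lambda},\qquad\mu_t(X)<3\eta a,\qquad\mu_T(X)\ge\ell.$$

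Given $w$, and independently of $X$, draw a centered Gaussian process $G$ with covariance $k-\int_t^Tu_s\otimes u_s\,ds$. This is positive semidefinite by (3). Put $f'=\mu_T-\mu_t+G$.

Then $f'$ has the law of $f$ and is independent of $w|_{[0,t]}$. To see this, let $\varphi$ be a linear functional and put $M_s=\varphi(\mu_s-\mu_t)$ for $s\ge t$. The process $\exp(\mathrm iM_s+\langle M\rangle_s/2)$ is a bounded martingale, so

$$\mathbb E\big[e^{\mathrm i\varphi(f')}\,\big|\,w|_{[0,t]}\big]=e^{-\operatorname{Var}\varphi(f)/2}.$$

Given $w$ and $X$, we have $G(X)\ge0$ with probability at least $1/2$. On $\mathcal B_t$, this implies $X\in\operatorname{Top}(f')$ for large $N$.

For each $z$, the event $\max_{s\le t}h_s(z)\ge N^{3\lambda}$ has probability at most $N^{-3\lambda}$ and is independent of $f'$. Given $w$ and $G$, we have $X=z$ with probability at most $1/|\Lambda|$. Summing over $z$ and using (11),

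$$\tfrac12\Pr(\mathcal B_t)\le2N^{-\eta^2}+N^{-3\lambda}N^{2\lambda}.$$

There are at most $N^\epsilon+1$ steps, so whp no $\mathcal B_t$ occurs. By the reflection principle, except with probability $O(N^{\epsilon-\eta^2})$, we also have

$$|\mu_t(X)-\mu_s(X)|\le|w_t-w_s|\le\eta a$$

for all integers $t$ and all $s\in[t-1,t]$. Conditionally on $\mu_T(X)\ge\ell$, an event of probability at least $1/3$, it follows that whp

$$h_s(X)\ge N^{3\lambda}\ \Longrightarrow\ \mu_s(X)\ge2\eta a\qquad\text{for all }s.\tag{12}$$

*Transfer to the phase.* Averaged over the earlier phases, $\pi$ is uniform. After this averaging, $\bar{\mathsf P}$ is within total variation $1/R$ of the law of $(X,w)$ given $\mu_T(X)\ge\ell$. By (F3), implication (12) therefore holds whp under $\mathsf Q$ for $Z$ at time $s=\tau$.

By Lemma 5, $h_\tau(Z)=e^JD_\tau\ge N^{3\lambda}$ whp. Hence $\mu_\tau(Z)\ge2\eta a$ whp. Since $dw=(\beta+\rho)\,ds+dB$, Lemma 6 and Cauchy–Schwarz give

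$$\begin{aligned}f(Z)&=\mu_\tau(Z)-\int_0^\tau u\beta\,ds-\int_0^\tau u\,dB+O_P(1)\\&\ge2\eta a-\sqrt{2I}-o_P(a).\end{aligned}$$

As $\sqrt{2I}\le\eta_*a/2$, this is at least $\eta_*a$ whp. ∎

**Proof of Theorem 4.** Define, going backwards,

$$\lambda_n=\frac{\gamma^2}{20n},\qquad\lambda_{i-1}=\frac{\eta_*(\lambda_i)^2}{16n}\le\lambda_i,\qquad\epsilon=\frac12\min_i\eta_*(\lambda_i)^2.$$

Run MERGE in the order $1,\dots,n$, with the lists of Lemma 11 and budgets $J_i=4\lambda_i\log N$. In the first phase $I=0$. In phase $i>1$,

$$I\le4n\lambda_{i-1}\log N=\tfrac14\eta_*(\lambda_i)^2\log N.$$

In every phase, $I+J_i\le4n\lambda_n\log N=\frac15\gamma^2\log N$. Lemma 11 thus applies to all phases and gives $f_i(Z)\ge\epsilon a$ for all $i$ whp. ∎
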